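# Exploration at a Discount: Minimax Regret for Contextual Cascading Bandits with Position Discounts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study contextual cascading bandits with position discounts, where an agent ranks $K$ items and observes their outcomes up to the position at which the user stops. Let $\bar\gamma$ be the average discount, and let $\phi$ bound the optimal reward per step. For $d$-dimensional linear click models, we prove that the minimax $n$-step regret is

$$\tilde\Theta\Big(\min\Big\{n\phi,\ \sqrt{dn\phi\,(1+d\phi+d\bar\gamma)}\Big\}\Big)$$

for every discount sequence, list length and horizon. One algorithm attains this rate without knowing the discounts or $\phi$. When $\phi+\bar\gamma\le 1/d$, revealing the outcomes of all items would not improve the rate, whereas sorting by upper confidence bounds can be worse by a factor $\sqrt d$. The upper bound comes from a reduction that holds for every model class: the regret of ranking is at most a regression term plus $O(\phi+\bar\gamma)$ times the regret of an ordinary single-item bandit. We also give nearly matching bounds for finite model classes and for the conjunctive objective.

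## 1. Introduction

In a multi-armed bandit, an agent pays for information with reward. With a $d$-dimensional linear model, learning from labeled examples has regret of order $\sqrt{dn}$, and the need to explore raises this to $d\sqrt n$.

Search and recommendation systems show a list instead of one item. In the cascade model, the user reads from the top and stops at the first attractive item. Li et al. (2016) added contexts and position discounts to this model, so that a click at position $k$ earns $\gamma_k$. With $\gamma_k=1/k$, their reward is the expected reciprocal rank, a standard retrieval metric (Chapelle et al., 2009). They ranked items by decreasing upper confidence bound (UCB) and left lower bounds open. Later work improved their regret to $\tilde O(d\sqrt n)$, which suggests that a ranking pays as much for exploration as a single item does.

However, a low position carries little reward, and its outcome is fully informative whenever the user reaches it. When clicks are rare, users reach many such positions. In this paper we determine how much this is worth.

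First, we give a reduction that works for any model class. The top of the list is ranked greedily by a regression oracle, and the rest is filled by an arbitrary single-item bandit algorithm. The regret of that algorithm is charged to the list at the rate $O(\phi+\bar\gamma)$, where $\phi$ bounds the optimal reward and $\bar\gamma=\frac1K\sum_k\gamma_k$.

Second, we prove lower bounds that match the reduction up to logarithmic factors. For linear models they cover every discount sequence, under both the disjunctive and the conjunctive objective.

Finally, we show that the gain needs a change of algorithm. When $\gamma_1-\gamma_2$ is a positive constant, sorting by uniformly valid UCBs that are exact on known items has the regret of a single-item bandit, however the bounds are constructed.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 presents the algorithm and the results, and Section 5 concludes. Complete proofs are in the Appendix.

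## 2. Related Work

Table 1 lists the closest regret bounds. We return to the comparison in Section 4.3.

| | discounts | model | regret |
|---|---|---|---|
| Li et al. (2016) | yes | linear | $d\sqrt{nK}/p^*$ |
| Li & Zhang (2018) | no | linear | $d\sqrt{nK}$ |
| Vial et al. (2022) | no | linear | $\sqrt{nd(d+K)}$ |
| Liu et al. (2023) | no | linear | $d\sqrt n$ |
| Theorem 4.5 | yes | linear | $\sqrt{dn\phi(1+d\phi+d\bar\gamma)}$ |
| Theorem 4.6 | yes | finite class $\mathcal F$, $L$ items | $\sqrt{n\phi(\phi+\bar\gamma)L\ln\lvert\mathcal F\rvert}$ |

*Table 1. Leading terms for the disjunctive objective, up to logarithmic factors. Here $p^*$ is the smallest probability of observing a whole list.*

Cascading bandits were introduced by Kveton et al. (2015a) and Combes et al. (2015), and the conjunctive version by Kveton et al. (2015b). Vial et al. (2022) found the minimax rate without contexts or discounts, and stressed the role of small click rates. Choi et al. (2025) gave nearly matching bounds on the effect of the list length in the undiscounted contextual problem. Santara et al. (2022) analyzed UCB algorithms for position-dependent rewards.

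The idea of exploring in a low position is due to Combes et al. (2015). They proved that exploring in the last slot can be asymptotically optimal when each item has a fixed click rate. Sen et al. (2021) combined greedy and exploratory slots in top-$k$ contextual bandits, and Radlinski et al. (2008) ran one bandit algorithm per position. Avner et al. (2012) studied bandits in which the observed arm may differ from the rewarded arm. For semi-bandits with additive rewards and general model classes, Qin & Zhang (2026) and Yin et al. (2026) obtained worst-case and first-order rates. We know of no earlier minimax bound for contextual cascades in which the discounts reduce the cost of exploration.

Our subroutines adapt known tools. The regression oracle uses tempered posteriors (Zhang, 2006). The linear bandit uses weights that depend on both variance and uncertainty (Zhou & Gu, 2022), analyzed through the recursion of Dani et al. (2008). The bandit for finite classes is FastCB (Foster & Krishnamurthy, 2021). Provisional feedback has been used in batch optimization (Desautels et al., 2014). In a cascade, it turns out to be correct at every position that the user passes.

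## 3. Problem Formulation

There are $L\ge K$ items, and an action is any list $A=(a_1,\dots,a_K)$ of distinct items. At time $t$, a context $x_{t,a}$ is revealed for each item $a$. The contexts may depend on the history and on the true model. Given the history and the contexts, the item weights are independent Bernoulli variables with means $w_{t,a}$. The agent chooses a list $A_t$ and observes the weights up to the stopping position $O_t$, where $O_t=K$ if there is no stop. The discounts satisfy $1=\gamma_1\ge\dots\ge\gamma_K\ge\gamma_{K+1}=0$.

We treat the two objectives of Li et al. (2016) together, through a *stop probability* $v_t(a)$ and a sign $s$.

**Disjunctive objective.** The user stops at the first weight 1. A stop at position $k$ earns $\gamma_k$, and no stop earns 0. Put $v_t(a)=w_{t,a}$ and $s=1$.

**Conjunctive objective.** The user stops at the first weight 0. A stop at position $k$ earns $1-\gamma_k$, and no stop earns 1. Put $v_t(a)=1-w_{t,a}$ and $s=-1$.

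In both cases, an item is better when $sv_t(a)$ is larger. We assume that $v_t(a)=v_*(x_{t,a})$ for an unknown $v_*$ in a known class $\mathcal F$. In the *linear model*, $v_*(x)=\theta_*^\top x$ in dimension $d\ge2$, with $\|\theta_*\|_2,\|x_{t,a}\|_2\le2$. This covers the normalization of Li et al. (2016), after appending a constant coordinate in the conjunctive case.

Let $F_{t,k}(A)=1-\prod_{j\le k}(1-v_t(a_j))$ and $\lambda_k=\gamma_k-\gamma_{k+1}$. The expected reward is $\sum_k\lambda_kF_{t,k}(A)$ for the disjunctive objective, and one minus this sum for the conjunctive objective. The list $A_t^*$ of the best items, in order, optimizes every $F_{t,k}$ at once. The regret is

$$R(n)=\mathbb E\sum_{t=1}^n\sum_{k=1}^K\lambda_k\Delta_{t,k},\qquad \Delta_{t,k}=s\big(F_{t,k}(A_t^*)-F_{t,k}(A_t)\big).$$

Define

$$q_{t,k}=\max_AF_{t,k}(A),\qquad \phi_t=\sum_k\lambda_kq_{t,k},\qquad \bar\gamma=\frac1K\sum_k\gamma_k=\sum_k\lambda_k\frac kK .$$

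For the disjunctive objective, $\phi_t$ is the optimal expected reward. Note that $\sum_k\lambda_k=1$ and $0\le\Delta_{t,k}\le q_{t,k}$. The sequence $q_{t,k}$ is nondecreasing and concave in $k$, with $q_{t,0}=0$. Hence

$$q_{t,k}\ge\frac kKq_{t,K},\qquad \Big(q_{t,k}+\frac kK\Big)q_{t,K}\le2q_{t,k},\qquad \phi_t\ge\bar\gamma q_{t,K}.\tag{1}$$

We write $T=nK$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 4. Algorithms and Results

### 4.1. Algorithm

The algorithm has two components. The first is a *regression oracle*, which gives each item a score $\hat v_t(a)\in[0,1]$ before the list is chosen. The *window* of the chosen list is its longest prefix $(a_1,\dots,a_m)$ with $\sum_{j<m}\hat v_t(a_j)\le1/2$. The error at time $t$ is

$$e_t=\min\Big\{1,\ \sum_{j\le m}\big(\sqrt{v_t(a_j)}-\sqrt{\hat v_t(a_j)}\big)^2\Big\}.$$

The oracle has *error $\mathcal E$* if $\mathbb E\sum_te_t\le\mathcal E$ however the lists are chosen. Only displayed items count, so this guarantee involves no exploration.

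**Lemma 4.1** *A predictor whose expected cross-entropy regret on the observed outcomes is at most $\mathcal E'$, relative to $v_*$, has error at most $C\mathcal E'$. There is an oracle with error $C\ln(2|\mathcal F|)$ for any finite class, and one with error $Cd\ln(2T)$ for the linear model.*

The second component is an algorithm $\mathcal A$ for the *single-item game*. In each of at most $T$ steps, an adaptive environment offers at most $L$ contexts. The algorithm picks one context $x$ and sees a stop with probability $v_*(x)$. Let $x^*$ be the best context offered. The regret and the root gap of the step are

$$r=|v_*(x^*)-v_*(x)|,\qquad \zeta=\big|\sqrt{v_*(x^*)}-\sqrt{v_*(x)}\big|.$$

**Lemma 4.2** *(a) For the linear model, there is an algorithm with $\mathbb E\sum\zeta^2\le Cd^2\ln^2(2T)$.*

*(b) Let $s=1$, $2\le|\mathcal F|<\infty$ and $N>0$. There is an algorithm with $\mathbb E\sum r\le C\sqrt{LN\ln|\mathcal F|}+CL\ln|\mathcal F|$ in every game whose expected number of stops is at most $N$.*

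Algorithm 1 ranks greedily while the total score stays at most $1/4$, using at most half of the list. We call this part the *head*. It then asks $\mathcal A$ for the remaining items one at a time, and reports after each choice that the user did not stop. If the user reaches the next position, this report was correct. One special step checks a large score that would otherwise go untested.

**Algorithm 1** HeadTail

> **for** $t=1,\dots,n$ **do**
>
> 1. Obtain the contexts and the scores $\hat v_t$. Sort the items as $g_1,g_2,\dots$ by decreasing $s\hat v_t$.
> 2. Let $h$ be the largest integer in $[0,K/2]$ with $\sum_{j\le h}\hat v_t(g_j)\le1/4$. Set $a_j=g_j$ for $j\le h$.
> 3. For $j=h+1,\dots,K$:
>    - If $h=0$, $j=2$ and $\hat v_t(a_1)\le1/8$, set $a_2=g_1$ (the *check*).
>    - Otherwise let $\mathcal A$ choose $a_j$ among the items not yet listed, and give it the provisional outcome "no stop".
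> 4. Play $A_t=(a_1,\dots,a_K)$ and pass the feedback to the regression oracle.
> 5. Undo the steps of $\mathcal A$ at positions after $O_t$. If the user stopped at an item chosen by $\mathcal A$, correct that outcome to "stop".
>
> **end for**

These steps use neither the discounts nor a bound on the click rates.

### 4.2. Results

#### 4.2.1. General Results

**Theorem 4.3** *Consider any model class and either objective, and suppose that $\phi_t\le\phi$ for all $t$. Let the regression oracle have error $\mathcal E$. Let $\mathcal A$ have expected regret at most $B$ in every single-item game whose expected number of stops is at most $n\min\{1,\phi/\bar\gamma\}$. Then HeadTail satisfies*

$$R(n)\le C\sqrt{n\phi\,\mathcal E}+C(\phi+\bar\gamma)\,B .$$

**Proof.** (sketch) Suppose that the head misses a good item. If the item appears soon after the head, the regression oracle is charged for it. Otherwise $\mathcal A$ misses it at every position the user reads, while the head misses it only once.

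To make this precise, let $\pi_j=\prod_{i<j}(1-v_t(a_i))$ be the probability of reaching position $j$. Let $r_j$ be the regret of the step of $\mathcal A$ at position $j$. Put $b_t=\sum_j\pi_jr_j$, summed over the positions filled by $\mathcal A$.

**Lemma 4.4** *For any scores, any choices of $\mathcal A$, and every $k\le K$,*

$$\Delta_{t,k}\le C\sqrt{q_{t,k}\,e_t}+C\Big(q_{t,k}+\frac kK\Big)b_t .$$

The theorem follows by averaging with the weights $\lambda_k$. Appendix A has the complete proof. □

#### 4.2.2. Disjunctive Objective

For $q,g\in(0,1]$, define

$$\mathcal R(q,g)=\min\Big\{nq,\ \sqrt{dnq\,(1+dq+dg)}\Big\}.$$

**Theorem 4.5** *In the linear model, HeadTail with the components of Lemmas 4.1 and 4.2(a) satisfies, for all discount sequences simultaneously,*

$$R(n)\le C\ln(2T)\left(\sqrt{d\,\mathbb E\sum_t\phi_t}+d\sqrt{\mathbb E\sum_t\phi_t(\phi_t+\bar\gamma)}\right).\tag{2}$$

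*In particular, $R(n)\le C\ln(2T)\,\mathcal R(\phi,\bar\gamma)$ if $\phi_t\le\phi$ for all $t$.*

*Conversely, fix any $n$, $K$, $d\ge2$, discounts and $\phi\in(0,1]$. For every algorithm there is a linear instance with $\phi_t\le\phi$ and $L\le K2^{d+1}$ on which*

$$R(n)\ge c\,\mathcal R(\phi,\bar\gamma)/\ln(2K).$$

*If $d(\phi+\bar\gamma)\le1$, this lower bound holds even when the weights of all items are revealed after each step.*

The reduction is also nearly tight without linear structure. Let $\Gamma=\sum_k\gamma_k$.

**Theorem 4.6** *Suppose that $2\le|\mathcal F|<\infty$ and $\phi_t\le\phi\le1$. HeadTail, with $N=n\min\{1,\phi/\bar\gamma\}$ in Lemma 4.2(b), satisfies*

$$R(n)\le C\min\Big\{n\phi,\ \sqrt{n\phi(\phi+\bar\gamma)L\ln|\mathcal F|}\Big\}.$$

*If $L\ge8\Gamma$ and $M\le n$ is a positive integer, there is a class of size $L^M$ with $\phi_t\le\phi$ on which every algorithm has worst-case regret at least*

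$$\frac c\Gamma\min\Big\{n\phi,\ \sqrt{n\phi(\phi+\bar\gamma)LM}\Big\}.$$

The two bounds differ by a factor $O(\Gamma\sqrt{\ln L})$. This is polylogarithmic for reciprocal discounts and for geometric discounts with a fixed ratio.

Next we consider sorting by UCBs in the linear model. Suppose that the first coordinate of $\theta_*$ is known. An *optimistic ranker* fixes a function $U_t$ before it sees the contexts at time $t$, and lists the top $K$ items by decreasing $U_t(x_{t,a})$. We require two properties.

**Validity.** For every instance and every $t$, with probability at least $3/4$, we have $U_t(x)\ge\theta_*^\top x$ for all $x$ in the unit ball with $\theta_*^\top x\in[0,1]$.

**No bonus for known items.** $U_t(x)=\theta_*^\top x$ whenever $x$ is a multiple of the first basis vector.

This is an idealized form of the confidence-ellipsoid algorithms in Table 1. Some condition like the second is needed, because inflated bounds can encode any scoring rule.

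**Theorem 4.7** *Let $d\ge300$ and $\phi\in(0,1]$. For every optimistic ranker there is an instance with $\phi_t\le\phi$ on which*

$$R(n)\ge c\,(\gamma_1-\gamma_2)\min\{n\phi,\ d\sqrt{n\phi}\}.$$

#### 4.2.3. Conjunctive Objective

For this objective, we measure the difficulty by the largest failure probability of an item.

**Theorem 4.8** *Consider linear instances in which every stop probability is at most $\nu\in(0,1]$. Put*

$$\mathcal R_\nu=\sum_{k=1}^K(\gamma_k-\gamma_{k+1})\,\mathcal R\big(\min\{1,k\nu\},\,k/K\big).$$

*The algorithm of Theorem 4.5 has $R(n)\le C\ln(2T)\,\mathcal R_\nu$. Every algorithm has $R(n)\ge c\,\mathcal R_\nu/\ln(2K)$ on some such instance with $L\le K2^{d+1}$. Both statements also hold for the disjunctive objective.*

When $K\nu\le1$ and $n$ is large, this rate is $\sqrt{dn\nu}\,\big(\|\gamma\|_2+\|\gamma\|_1\sqrt{d/K}\big)$ up to logarithmic factors.

### 4.3. Discussions

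For constant $\phi$, Theorem 4.5 gives $d\sqrt n$, in agreement with Liu et al. (2023). Without discounts, it gives $d\sqrt{n\phi}$. The new behavior appears when both $\phi$ and $\bar\gamma$ are small.

For example, the expected reciprocal rank has $\bar\gamma\le(1+\ln K)/K$. With $K\ge d$, its minimax regret for large $n$ is $\tilde\Theta(\sqrt{dn\phi}+d\phi\sqrt n)$. Optimistic rankers still pay $d\sqrt{n\phi}$, which is larger by a factor $\min\{\sqrt d,1/\sqrt\phi\}$.

The gain depends on the freedom to fill the low positions. If a constraint forced items of weight zero into every position after the first, we would be in the case $K=1$, whatever the discounts. The gain therefore cannot extend to all the feasible sets allowed by Li et al. (2016). It also depends on the discounts describing reward, as they do in that paper. We do not treat discounts that describe unobserved abandonment.

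The linear lower bounds may use exponentially many items, and we do not determine the best rate for each smaller $L$. As for computation, the linear algorithm needs sorting, weighted ridge regression, and $O(\ln(2nL))$ samples per step from a log-concave density, to which standard samplers apply (Lovász & Vempala, 2007).

## 5. Conclusions

We determined the minimax regret of linear cascading bandits with position discounts, up to logarithmic factors. For any model class, a greedy head followed by a single-item bandit pays for exploration at the reduced rate $O(\phi+\bar\gamma)$. With long lists, fast-decaying discounts and rare clicks, linear ranking has the same minimax rate as under full feedback. Our results are theoretical, and an empirical study remains to be done. It would also be useful to know which combinatorial constraints preserve the gain.

## A. Proof of Theorem 4.3

We first justify the provisional feedback.

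**Lemma A.1** *The steps of $\mathcal A$ that are not undone form a single-item game. Its expected regret is $\mathbb E\sum_tb_t$, and its expected number of stops is at most $\mathbb E\sum_tq_{t,K}$. Its expected sum of $\zeta^2$ is $\mathbb E\sum_tZ_t$, where $Z_t=\sum_j\pi_j\zeta_j^2$ is summed over the positions filled by $\mathcal A$.*

**Proof.** Give $\mathcal A$ fresh randomness at each call. The following order of events produces the same joint law as Algorithm 1. Choose $a_1$ and draw its weight, then choose $a_2$ and draw its weight, and continue until a stop. After a stop, complete the list with a scratch copy of $\mathcal A$ that is told "no stop".

In this order, each retained call has the true outcomes of all earlier retained calls, and it receives a fresh Bernoulli outcome. Everything else can be regarded as part of the adaptive environment. The formulas hold because, given the whole list, position $j$ is reached with probability $\pi_j$. □

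**Proof.** [of Lemma 4.4] Drop the index $t$. For a set $I$ of items, write $v(I)=\sum_{a\in I}v(a)$, and define $\hat v(I)$ in the same way.

If $e\ge q_k/400$, then $\Delta_k\le q_k\le20\sqrt{q_ke}$. So assume that $e<q_k/400$. By the triangle inequality, every subset $I$ of the window satisfies

$$\big|\sqrt{v(I)}-\sqrt{\hat v(I)}\big|\le0.05.\tag{3}$$

Hence $v(\{a_1,\dots,a_{m-1}\})\le3/4$. It follows that $\pi_j\ge1/4$ for $j\le m$, and that $v(I)\le2$.

Now let $I$ be a subset of the window with $|I|\le l$, where $k\le l\le K$. We have $q_l\ge1-\exp(-v(I))\ge v(I)/3$. Together with the Cauchy–Schwarz inequality, this gives

$$v(I)\le3q_l,\qquad\sum_{a\in I}|v(a)-\hat v(a)|\le2\sqrt{v(I)e}+e\le4\sqrt{q_le}.\tag{4}$$

*Case 1: the check is made.* Here $\hat v(g_1)>1/4$ and $\hat v(a_1)\le1/8$, which forces $s=1$. Both items are in the window. By (3), $b\ge r_1\ge0.45^2-0.41^2>1/30$. Thus $\Delta_k\le q_k\le30q_kb$.

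*Case 2: $k\le h$.* Let $S=\{a_1,\dots,a_k\}$, and let $S^*$ be the set of the first $k$ items of $A^*$. Match the items $a\in S^*\setminus S$ with distinct items $a'\in S\setminus S^*$. Exchanging one pair at a time gives

$$\Delta_k\le\sum_as\big(v(a)-v(a')\big)\le\sum_a|v(a')-\hat v(a')|+\sum_a\xi_a,$$

where $\xi_a=\max\{0,s(v(a)-\hat v(a'))\}$. The first sum on the right is at most $4\sqrt{q_ke}$, by (4). The greedy order gives $\xi_a\le|v(a)-\hat v(a)|$. So the items $a$ inside the window contribute at most $4\sqrt{q_ke}$ to the second sum.

Consider an item $a$ outside the window with $\xi_a>0$. Let $J=\{h+1,\dots,m\}$. Either $m=K$, so that $|J|\ge K/2$, or the window has total score above $1/2$. In both cases,

$$\sum_{j\in J}\Big(\hat v(a_j)+\frac1K\Big)\ge\frac14.\tag{5}$$

For $j\in J$, put $x=v(a)$, $y=\hat v(a')$ and $z=\hat v(a_j)$. Then $sx>sy\ge sz$, and we claim that

$$\Big(z+\frac1K\Big)|x-y|\le\Big(y+\frac1K\Big)|x-z|.\tag{6}$$

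For $s=1$, this holds factor by factor. For $s=-1$, it holds because $u\mapsto(u-x)/(u+1/K)$ is increasing on $[0,1]$.

The item $a$ was available at position $j$, so $|x-z|=s(x-z)\le r_j+|v(a_j)-\hat v(a_j)|$. Sum (6) over $J$, and use (5), $\pi_j\ge1/4$, and (4) with $l=K$. This gives

$$\xi_a\le16\Big(\hat v(a')+\frac1K\Big)\big(b+\sqrt{q_Ke}\big).$$

By (4), $\hat v(S)\le4q_k$. By (1), $(q_k+k/K)\sqrt{q_K}\le2\sqrt{q_k}$. Summing over $a$, we obtain

$$\Delta_k\le136\sqrt{q_ke}+64\Big(q_k+\frac kK\Big)b .$$

Together with the case of large $e$, this proves the lemma for every $k\le h$.

*Case 3: $k>h$ and no check is made.* We first show that $q_k+k/K\ge0.03$. This is clear if $h=\lfloor K/2\rfloor$. Otherwise $\hat v(\{g_1,\dots,g_{h+1}\})>1/4$, and we claim that $\hat v(\{a_1,\dots,a_{h+1}\})>1/8$.

- If $h=0$, this holds because no check was made.
- If $h\ge1$ and $s=1$, it holds because $\hat v(g_{h+1})\le\hat v(g_1)$.
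- If $s=-1$, it holds because $\hat v(a_{h+1})\ge\hat v(g_{h+1})$.

These $h+1$ items lie in the window, so (3) and (4) give $q_k\ge0.09/3$.

Next we show that $\Delta_k\le\Delta_h+b$, where $\Delta_0=0$. For $h\le j\le k$, let $A^j$ agree with the played list in its first $j$ positions and continue with the best remaining items. The $i$-th best item outside the head is at least as good as the $(h+i)$-th best item overall. So $A^h$ is at least as good as $A^*$ in every position after $h$. The product form of $1-F_k$ then gives $s(F_k(A^*)-F_k(A^h))\le\Delta_h$.

The first $k$ items of $A^{j-1}$ and $A^j$ either form the same set, or differ in that $a_j$ replaces one item that was available at position $j$. This replacement costs at most $\pi_jr_j$. Summing over $j$ proves $\Delta_k\le\Delta_h+b$.

Finally, apply the lemma to $\Delta_h$ if $h\ge1$, and use $q_h\le q_k$ and $b\le34(q_k+k/K)b$. □

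**Proof.** [of Theorem 4.3] Lemma 4.4 and Jensen's inequality give

$$\sum_k\lambda_k\Delta_{t,k}\le C\sqrt{\phi_te_t}+C(\phi_t+\bar\gamma)b_t .$$

By (1), $q_{t,K}\le\min\{1,\phi/\bar\gamma\}$, so Lemma A.1 gives $\mathbb E\sum_tb_t\le B$. By the Cauchy–Schwarz inequality, $\mathbb E\sum_t\sqrt{\phi_te_t}\le\sqrt{n\phi\mathcal E}$. □

## B. Proof of Lemma 4.1

Fix a list. Let $P_u$ be the law of the feedback under stop probabilities $u$, and let $H(u,v)=1-\sum_o\sqrt{P_u(o)P_v(o)}$. Write $u_j=u(a_j)$ and $\Pi_j=\prod_{i<j}\sqrt{(1-u_i)(1-v_i)}$. Telescoping gives

$$H(u,v)=\sum_j\Pi_j\Big(1-\sqrt{u_jv_j}-\sqrt{(1-u_j)(1-v_j)}\Big)\ge\frac12\sum_j\Pi_j(\sqrt{u_j}-\sqrt{v_j})^2.\tag{7}$$

Call the scores *central* for a distribution $\mu$ if, for every item $a$, each of the events $u(a)\ge\hat v(a)$ and $u(a)\le\hat v(a)$ has $\mu$-probability at least $1/4$.

**Lemma B.1** *If the scores are central for $\mu$, then every list satisfies $e\le C\,\mathbb E_{u\sim\mu}H(u,v)$.*

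**Proof.** Put $e_0=1/400$, $D_j=(\sqrt{\hat v_j}-\sqrt{v_j})^2$ and $D_j^u=(\sqrt{u_j}-\sqrt{v_j})^2$. Let $m'$ be the first position in the window at which the partial sum of the $D_j$ reaches $e_0$, or $m$ if there is none. Then $D=\sum_{j\le m'}D_j$ satisfies $\min\{e_0,D\}\ge e_0e$.

For each $u$, define $m''\le m'$ in the same way from the $D_j^u$. By the triangle inequality, the first $m''-1$ stop probabilities sum to at most $(\sqrt{1/2}+0.1)^2<3/4$, under both $u$ and $v$. Hence $\Pi_j\ge1/4$ for $j\le m''$. By (7),

$$H(u,v)\ge\frac18\min\Big\{e_0,\sum_{j\le m'}D_j^u\Big\}\ge\frac18\min\{e_0,Y\},\qquad Y=\sum_{j\le m'}D_j\mathbb 1\{D_j^u\ge D_j\}.$$

We have $0\le Y\le D$, and centrality gives $\mathbb E_\mu Y\ge D/4$. By concavity, $\mathbb E_\mu\min\{e_0,Y\}\ge\frac14\min\{e_0,D\}$. □

**Proof.** [of Lemma 4.1] Taking $\mu$ to be the point mass at $\hat v_t$ gives $e_t\le C\,\mathrm{KL}(P_{v_t}\|P_{\hat v_t})$. The expected sum of these divergences is the expected cross-entropy regret. This proves the first claim.

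For the other claims, take a prior $\mu$ on real functions $u$ of the context. Suppose that it gives mass at least $\exp(-\kappa)$ to functions that satisfy

$$u\ge\Big(1-\frac1{2T}\Big)v_*,\qquad1-u\ge\Big(1-\frac1{2T}\Big)(1-v_*)\tag{8}$$

on all possible contexts. Let $o_\tau$ be the feedback at time $\tau$. Let $W_t$ be the set of functions that take values in $[0,1]$ on all contexts revealed through time $t$, and let $W_{n+1}=W_n$. Define

$$\Phi_t=\int_{W_t}\prod_{\tau<t}\sqrt{P_u(o_\tau)/P_{v_*}(o_\tau)}\,d\mu(u).$$

Let $\mu_t$ be the probability measure obtained by normalizing this integral. The denominators cancel, so the agent can compute $\mu_t$.

Condition on everything up to the choice of $A_t$. The mean of $\Phi_{t+1}/\Phi_t$ is then at most $1-\mathbb E_{\mu_t}H(u,v_t)$. Also $\Phi_1\le1$, and (8) gives $\Phi_{n+1}\ge\exp(-\kappa)/2$. By Jensen's inequality,

$$\mathbb E\sum_t\mathbb E_{\mu_t}H(u,v_t)\le\kappa+1 .$$

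The oracle draws an odd number, at least $8\ln(2nL)$, of independent samples from $\mu_t$. It scores each item by its sample median. By Hoeffding's inequality and a union bound, the scores fail to be central with probability at most $1/n$. Since $e_t\le1$, Lemma B.1 gives error at most $C(\kappa+1)$.

For a finite class, the uniform prior gives $\kappa=\ln|\mathcal F|$.

For the linear model, let $u_\theta(x)=\frac1{4T}+(1-\frac1{2T})\theta^\top x$, with $\theta$ uniform on the ball of radius 3. Condition (8) holds whenever $\|\theta-\theta_*\|_2\le1/(16T)$, so we may take $\kappa=d\ln(48T)$. The density of $\mu_t$ is proportional to a product of square roots of affine functions on a convex set, and is therefore log-concave. □

## C. Proof of Lemma 4.2

**Part (a).** Let $\Lambda=d\ln(1+4T^2)$ and $\beta^2=4+2\Lambda+8\ln T$. Let $y_i$ be the stop indicator at step $i$. Define

$$V_i=I+\sum_{l<i}\frac{x_lx_l^\top}{\omega_l},\qquad\hat\theta_i=V_i^{-1}\sum_{l<i}\frac{x_ly_l}{\omega_l}.$$

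The algorithm chooses the context $x_i$ that maximizes $s\hat\theta_i^\top x+\beta\|x\|_{V_i^{-1}}$. It then sets

$$\rho_i=\beta\|x_i\|_{V_i^{-1}},\qquad\omega_i=|\hat\theta_i^\top x_i|+\rho_i+1/T .$$

Put $z_i=\|x_i\|_{V_i^{-1}}^2/\omega_i$ and $\ell_i=z_i/(1+z_i)$. The sum $\sum_i\ln(1+z_i)$ is the log-determinant of the final matrix. Hence $\sum_i\ell_i\le\Lambda$.

Let $Q_i=\|\hat\theta_i-\theta_*\|_{V_i}^2$. We show that, with probability at least $1-1/T$, we have $Q_i\le\beta^2$ for all $i$. Drop the index and put

$$v=\theta_*^\top x,\qquad\eta=y-v,\qquad u=(\hat\theta-\theta_*)^\top x,\qquad\tau=\omega(1+z).$$

The Sherman–Morrison formula gives

$$Q_{i+1}-Q_i=Y-\frac{u^2}\tau,\qquad Y=\frac{\ell\eta^2}\omega+\frac{2u\eta}\tau .$$

If $Q_i\le\beta^2$, then $|u|\le\rho\le\omega$ and $\mathbb E\eta^2\le v\le\omega$. Also $\ell/\omega\le\rho^2/(\beta^2\omega^2)\le1$. Thus, conditionally on the past,

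$$|Y|\le3,\qquad\mathbb EY\le\ell,\qquad\mathbb EY^2\le2\ell+8u^2/\tau .$$

Since $\exp(a)\le1+a+a^2$ for $|a|\le1$, we get $\mathbb E\exp((Q_{i+1}-Q_i)/8)\le\exp(\ell/4)$. So the process $\exp((Q_i-2\sum_{l<i}\ell_l)/8)$, stopped when $Q_i$ first exceeds $\beta^2$, is a supermartingale. As $Q_1\le4$, Ville's inequality proves the claim.

On this event, optimism gives $r\le2\rho$, and we have $\omega\le v+2\rho+1/T$. Note that $\zeta^2\le r$ and $v\zeta^2\le r^2$. If $\rho\le1/T$, then $\zeta^2\le2/T$. Otherwise,

$$\omega\zeta^2\le(v+3\rho)\zeta^2\le10\rho^2=10\beta^2z\omega .$$

Since also $\zeta^2\le1$, this gives $\zeta^2\le20\beta^2\ell$. Adding the failure event, we obtain $\mathbb E\sum\zeta^2\le20\beta^2\Lambda+3$. □

**Part (b).** This is FastCB in its reward form. We include the short argument in the form that we need.

Let $y_a$ be the Bayes posterior mean of the stop probability $v_a$ under the uniform prior. Let $y=\max_ay_a$ and $g_a=y-y_a$. If $y=0$, then almost surely every $v_a$ is zero and there is no regret.

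Otherwise, put $\eta=2L+\sqrt{LN/\ln|\mathcal F|}$. Fix one maximizer of $y_a$. Give every other item probability $p_a=y/(Ly+\eta g_a)$, and give the maximizer the remaining probability. Then, for every item,

$$1/p_a\le L+\eta g_a/y\le2\eta,\qquad\text{and}\qquad\sum_ap_ag_a\le Ly/\eta .$$

Put $\delta_a=|\sqrt{y_a}-\sqrt{v_a}|$ and $D=\sum_ap_a\delta_a^2$. The cumulative expected KL error of the Bayes mixture is at most $\ln|\mathcal F|$, so $\mathbb E\sum D\le\ln|\mathcal F|$.

For the best item $a^*$,

$$v_{a^*}-y\le2\sqrt y\,\delta_{a^*}+\delta_{a^*}^2-g_{a^*}\le\frac y{\eta p_{a^*}}+3\eta D-g_{a^*}\le\frac{Ly}\eta+3\eta D .$$

For every item, $y_a-v_a\le2\sqrt y\,\delta_a\le y/\eta+\eta\delta_a^2$. So the expected regret of the step is at most $3Ly/\eta+4\eta D$.

Finally, $y\le2\sum_ap_ay_a\le4\sum_ap_av_a+4D$. The total expected regret is therefore at most $12LN/\eta+(4\eta+6)\ln|\mathcal F|$. □

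## D. Proofs of Theorems 4.5 and 4.8

### D.1. Upper Bounds

We have $r_j\le2\sqrt{v_t(a_j)}\,\zeta_j+\zeta_j^2$ and $\sum_j\pi_jv_t(a_j)\le q_{t,K}$. Hence $b_t\le2\sqrt{q_{t,K}Z_t}+Z_t$.

Put $q=q_{t,k}$ and $p=q+k/K$. By (1), $pb_t\le2\sqrt{2pqZ_t}+pZ_t$. If $pZ_t\le q$, the last term is at most $\sqrt{pqZ_t}$. If $pZ_t>q$, then $\Delta_{t,k}\le q\le\sqrt{pqZ_t}$ directly. With Lemma 4.4, both cases give

$$\Delta_{t,k}\le C\sqrt{q_{t,k}e_t}+C\sqrt{q_{t,k}(q_{t,k}+k/K)Z_t}.\tag{9}$$

Lemmas 4.1, 4.2(a) and A.1 give $\mathbb E\sum_te_t\le Cd\ln(2T)$ and $\mathbb E\sum_tZ_t\le Cd^2\ln^2(2T)$.

To obtain (2), average (9) with the weights $\lambda_k$ and apply the Cauchy–Schwarz inequality, first over $k$ and then over $t$. The bound in terms of $\mathcal R$ also uses $R(n)\le n\phi$.

For Theorem 4.8, use $\Delta_{t,k}\le q_{t,k}\le\min\{1,k\nu\}$. Sum (9) over $t$ for each $k$, and then average over $k$. □

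### D.2. Lower Bounds

Put $\Lambda_k=\sum_{k\le j<2k}\lambda_j$, where $\lambda_j=0$ for $j>K$.

**Lemma D.1** *Consider either objective. Let $k\le K$ and $0<\epsilon\le1/(8k)$. For every algorithm there are linear instances as follows, with $L\le K2^{d+1}$ and all stop probabilities at most $3\epsilon/2$.*

*(i) On one instance, $R(n)\ge c\Lambda_k\,nk\epsilon\min\big\{1,\ d/\sqrt{n\min\{1,K\epsilon\}}\big\}$.*

*(ii) If $dk\epsilon\le1$, then on another instance $R(n)\ge c\Lambda_k\min\{nk\epsilon,\sqrt{dnk\epsilon}\}$, even when all weights are revealed. For the disjunctive objective, its stop probabilities sum to at most $5k\epsilon$ at each time.*

**Proof.** We use Assouad's method. Let $d'=d-1$. Both families are indexed by $\sigma\in\{\pm1\}^{d'}$ and use a parameter $\delta\le1/2$. We need three facts.

First, for $p,p'\in[\epsilon/2,3\epsilon/2]$, the Bernoulli divergence satisfies

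$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le\frac{4(p-p')^2}\epsilon\le\frac{8p(p-p')^2}{\epsilon^2}.\tag{10}$$

Second, if two laws $P,P'$ have divergence at most $1/2$, Pinsker's inequality gives $\mathbb E_P[1-X]+\mathbb E_{P'}[X]\ge1/2$ for every statistic $X\in[0,1]$.

Third, for $j<2k$, each partial derivative of $F_j$ in its $j$ stop probabilities is at least $1-3k\epsilon\ge1/2$. In both families, the best item has at least $\min\{K,2k\}$ copies. So, for $k\le j<2k$ with $j\le K$, the quantity $\Delta_{t,j}$ is at least half the sum of the gaps between the best item and the first $k$ listed items.

*(i)* Take $K$ copies of each $u\in\{\pm1\}^{d'}$, with

$$x_u=2\epsilon\big(1,u/\sqrt{d'}\big),\qquad\theta_\sigma=\tfrac12\big(1,s\delta\sigma/\sqrt{d'}\big).\tag{11}$$

The stop probability of $u$ is $\epsilon(1+s\delta\langle u,\sigma\rangle/d')$. The best item is $u=\sigma$, and each wrong coordinate adds $2\epsilon\delta/d'$ to the gap.

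Let $N=n\min\{1,K\epsilon\}$ and $\delta=\min\{1/2,d'/(10\sqrt N)\}$. The expected number of stops is at most $3N/2$. By (10) and the chain rule, flipping one coordinate of $\sigma$ gives divergence at most $8(2\delta/d')^2\cdot3N/2\le1/2$.

For each coordinate $l$, apply the second fact to the fraction of the $nk$ top positions that hold an item with $u_l=1$. On average over $\sigma$, coordinate $l$ is wrong in at least a quarter of these positions. By the third fact, the average regret is at least $\Lambda_knk\epsilon\delta/4$.

*(ii)* Cycle through the coordinates $l\in\{1,\dots,d'\}$, one per time step, and let $\mathbf e_l$ be the $l$-th basis vector. Put $\theta_\sigma=(1/2,2s\epsilon\delta\sigma)$. Its norm is at most 1, because $d\epsilon\le1$. At each time, offer:

- $2k$ uncertain items with context $(2\epsilon,\mathbf e_l/2)$ and stop probability $\epsilon(1+s\delta\sigma_l)$;
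- $2k$ known items with context $(2\epsilon,0)$ and stop probability $\epsilon$;
- $K$ padding items, with context $0$ if $s=1$ and context $(2\epsilon,0)$ if $s=-1$.

Let $\delta^2=\min\{1/4,\,1/(64k\epsilon\lceil n/d'\rceil)\}$. Even when all weights are revealed, (10) shows that flipping $\sigma_l$ gives divergence at most $32\delta^2k\epsilon\lceil n/d'\rceil\le1/2$.

Apply the second fact to the fraction of the top $k$ positions that hold an uncertain item, over the steps that use coordinate $l$. On average, at least a quarter of these positions have gap at least $\epsilon\delta$. So the average regret is at least $\Lambda_knk\epsilon\delta/8$. Finally, $\delta\ge c\min\{1,\sqrt{d/(nk\epsilon)}\}$. □

**Proof.** [of the lower bound in Theorem 4.5] Let $\psi(\epsilon)=\sum_j\lambda_j\min\{1,j\epsilon\}$, and choose $\epsilon_0\in(0,1]$ with $\psi(\epsilon_0)=\phi$. Some power of two $k\le K$ satisfies

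$$\Lambda_k\min\{1,2k\epsilon_0\}\ge\phi/\log_2(2K).$$

Apply Lemma D.1(i) with $\epsilon=\min\{\epsilon_0,1/k\}/8$. Then $\phi_t\le\psi(3\epsilon/2)\le\phi$ and $\Lambda_kk\epsilon\ge\phi/(16\log_2(2K))$. Since $\psi(\epsilon)\ge\bar\gamma\min\{1,K\epsilon\}$, we also have

$$\min\{1,K\epsilon\}\le\min\{1,\phi/\bar\gamma\}\le2\phi/(\phi+\bar\gamma).$$

Therefore

$$R(n)\ge\frac c{\ln(2K)}\min\Big\{n\phi,\ d\sqrt{n\phi(\phi+\bar\gamma)}\Big\}.$$

This proves the claim when $d(\phi+\bar\gamma)>1$.

Otherwise, choose a power of two $k$ with $\Lambda_k\ge1/\log_2(2K)$, and apply Lemma D.1(ii) with $\epsilon=\phi/(8k)$. Then $\phi_t\le5k\epsilon\le\phi$, and $R(n)\ge c\min\{n\phi,\sqrt{dn\phi}\}/\ln(2K)$. This holds even when all weights are revealed. □

**Proof.** [of the lower bound in Theorem 4.8] Doubling both arguments of $\mathcal R$ at most doubles its value. So there is a power of two $k$ such that, with $q=\min\{1,k\nu\}$,

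$$\Lambda_k\mathcal R(q,k/K)\ge\mathcal R_\nu/(2\log_2(2K)).$$

Take $\epsilon=q/(8k)$. Then $3\epsilon/2\le\nu$ and $\min\{1,K\epsilon\}\le2q/(q+k/K)$. Apply part (i) of Lemma D.1 if $d(q+k/K)>1$, and part (ii) otherwise. In both cases the regret is at least $c\Lambda_k\mathcal R(q,k/K)$. □

## E. Proof of Theorem 4.6

For the upper bound, use Theorem 4.3 with Lemmas 4.1 and 4.2(b). Put $X=(\phi+\bar\gamma)L\ln|\mathcal F|$. Since $N\le2n\phi/(\phi+\bar\gamma)$ and $L\bar\gamma\ge1$, we get $R(n)\le C\sqrt{n\phi X}+CX$. The trivial bound $R(n)\le n\phi$ absorbs the last term.

For the lower bound, take $M$ blocks of $n'=\lfloor n/M\rfloor$ steps. The context of an item records the block and the item. In each block, one unknown item has click probability $\epsilon(1+\delta)$ and all others have click probability $\epsilon$, where

$$\epsilon=\frac\phi{4\Gamma},\qquad\delta=\min\Big\{\frac12,\sqrt{\frac L{16n'\min\{1,K\epsilon\}}}\Big\}.$$

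Any remaining steps have click probability zero. This class has $L^M$ members, and $\phi_t\le2\epsilon\Gamma\le\phi$.

Fix a block and the special items of the other blocks. Let $P_a$ be the law of the history when $a$ is special in this block, and let $P_0$ be the law when no item is. Then $\mathrm{KL}(P_0\|P_a)$ is at most $2\delta^2$ times the expected number of clicks on $a$ in the block under $P_0$. Its average over $a$ is at most $1/8$, so the average total variation distance is at most $1/4$.

Let $k=\min\{K,\lfloor2\Gamma\rfloor\}$. Under $P_0$, a uniformly random item is in the top $k$ in a fraction $k/L\le1/4$ of the steps. So, on average over $a$ and under $P_a$, the special item is missing from the top $k$ in at least half of the steps.

Since $\sum_jj\lambda_j=\Gamma$, we have $\sum_{j\le k}\lambda_j\ge1/2$. Each such step therefore costs at least $\sum_{j\le k}\lambda_j\epsilon\delta(1-\epsilon)^{j-1}\ge\epsilon\delta/4$. Summing over the blocks gives average regret at least $n\epsilon\delta/16$. The claim follows from $\min\{1,K\epsilon\}\le2\phi/(\phi+\bar\gamma)$. □

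## F. Proof of Theorem 4.7

Let $d'=d-1$, $\epsilon=\phi/4$ and $\delta=\min\{1/2,d'/\sqrt{200n\epsilon}\}$. Use the vectors in (11) with $s=1$ and a uniformly random $\sigma$. At time $t$, draw a fresh uniform $u_t\in\{\pm1\}^{d'}$ and offer:

- the item $x_{u_t}$;
- a known item, along the first basis vector, with click probability $\epsilon(1+\delta/4)$;
- padding items with context zero.

Then $\phi_t\le\phi$.

Let $P$ be the joint law of $\sigma$ and the history. Let $P_0$ be the same law with the click probability of $x_{u_t}$ replaced by $\epsilon$. Since $\mathbb E\langle u_t,\sigma\rangle^2=d'$, we have $\mathrm{KL}(P\|P_0)\le2n\epsilon\delta^2/d'\le d'/100$.

Define

$$\Sigma_t=\big\{\sigma':U_t(x_u)\ge\theta_{\sigma'}^\top x_u\text{ for all }u\in\{\pm1\}^{d'}\big\}.$$

Validity gives $P(\sigma\in\Sigma_t)\ge3/4$. Let $G$ be the event that $\sigma\in\Sigma_t$ and that $\Sigma_t$ has density at most $\exp(-d'/16)$ in the cube. Under $P_0$, the set $\Sigma_t$ is independent of $\sigma$, so $P_0(G)\le\exp(-d'/16)$. The data-processing inequality gives

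$$P(G)\le\frac{d'/100+\ln2}{d'/16}\le\frac14 .$$

Thus, with probability at least $1/2$, the density of $\Sigma_t$ exceeds $\exp(-d'/16)$.

For such a set, McDiarmid's inequality shows that the mean Hamming distance from a uniform point to the set is at most $d'/\sqrt{32}$. The point $u_t$ is independent of $\Sigma_t$. By Markov's inequality, with conditional probability at least $1/2$, some $\sigma'\in\Sigma_t$ has $\langle u_t,\sigma'\rangle\ge0.28d'$. In that case $U_t(x_{u_t})$ exceeds the index of the known item, so the known item is not listed first.

By Hoeffding's inequality, $P(\langle u_t,\sigma\rangle>d'/8)\le\exp(-d'/128)\le1/8$. So, with probability at least $1/4-1/8$, the known item is not first although it is better than every other item by at least $\epsilon\delta/8$. Hence the regret, averaged over the instances, is at least $(\gamma_1-\gamma_2)n\epsilon\delta/64$. □
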